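# The Variance of Unbiased Single-Queried Gradients under Combinatorial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A combinatorial objective on the hypercube has an unbiased stochastic gradient that costs one query and has bounded variance up to the boundary. We determine how far this extends when only feasible points can be queried and the relaxation must preserve marginals. Up to factors polynomial in the number $d$ of variables, the least worst-case variance is $1/\delta^2$, where $\delta$ is the radius of the smallest ball meeting a family of facets with no common point. The lower bound covers every relaxation and every single-queried estimator. The upper bound is attained by the pathwise derivative of a continuous, unbiased estimator of the value. The variance is polynomial for matchings in general graphs and for matroid intersections. It is exponential for some knapsack and independent-set constraints, and its maximum over all feasible sets is $d^{(1+o(1))d}$.

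## 1 Introduction

An objective that is available through a **pointwise oracle** is often defined only on feasible solutions. A user can rate a valid assignment, but not one that uses a resource twice. We therefore consider

$$\min_{y\in\mathcal Y}Q(y),\qquad \mathcal Y\subseteq\{0,1\}^d,$$

where $Q$ can be queried only on $\mathcal Y$.

To use gradients, we pass to the polytope $\mathcal X=\operatorname{conv}\mathcal Y$. For each $x\in\mathcal X$ we choose a distribution $P_x$ on $\mathcal Y$ with mean $x$, and set

$$v(x)=\mathbb E_{Y\sim P_x}[Q(Y)],\qquad g(x)=\nabla v(x).$$

Then $v=Q$ on $\mathcal Y$, the two minima agree, and linear objectives are unchanged. The multilinear and Lovász extensions are both of this form.

For the hypercube with product-Bernoulli $P_x$, Sornwanee (2026) constructs **single-queried** estimators of $v$ whose pathwise derivatives are unbiased for $g$. The Long Jump variant keeps its variance bounded at the boundary, where the variance of REINFORCE diverges, although the bound is exponential in $d$. That paper leaves open the extension beyond product-Bernoulli distributions.

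We show that one number governs this extension. The **pinch radius** $\delta$ is the radius of the smallest ball that meets a family of facets of $\mathcal X$ with empty intersection. Let $\operatorname{Var}^*(\mathcal Y)$ be the least variance that an unbiased single-queried gradient can guarantee for all $x$ and all $|Q|\le1$, when $P_x$ is also chosen optimally. If $\mathcal X$ has dimension $n$ and diameter $D$, Theorem 3.5 gives

$$\frac{2}{(n+1)^2\delta^2}\ \le\ \operatorname{Var}^*(\mathcal Y)\ \le\ C\,\frac{n^4\log^2(2D/\delta)}{\delta^2},$$

where $C$ is an absolute constant. Together with the examples in Sections 3.3 and 4, this yields the following picture.

| Feasible set in $\{0,1\}^d$ | $\operatorname{Var}^*$ |
|---|---|
| Hypercube | $\Theta(d^2)$ |
| Matchings, matroid intersections, independent sets of perfect graphs | $O(d^7\log^2d)$ |
| Some knapsacks, independent sets of some graphs | $2^{\Omega(d)}$ |
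| Worst case | $d^{(1+o(1))d}$ |

The upper bound comes from the **Peeling Stochastic Gradient (PSG)**, whose ingredients are defined in Section 3.2.

> **Algorithm 1: Peeling Stochastic Gradient (PSG)**
>
> **Input:** state $x$, oracle $Q$.
>
> 1. Mark each scale $k=0,1,\dots$ independently with probability $1/M$.
> 2. At each marked active scale, draw a noisy copy $Z_k$ of $x$ with weight $w_k(x)$.
> 3. Take the first such $k$ whose correction $\rho=\rho_k(Z_k)$ is nonzero. If there is none, return $(0,0)$.
> 4. Draw a key $K\in\mathcal Y$ with probability proportional to $|\rho(K)|$, and query $Q(K)$.
> 5. Set $V=\gamma_k(x)\,w_k(x)\,\|\rho\|_1\operatorname{sign}(\rho(K))\,Q(K)$.
>
> **Return:** $(V,\nabla_xV)$.

**Why smoothing is not enough.** One could decompose each point arbitrarily into vertices and then average over a ball of radius $t$. This preserves the mean only while the ball stays in $\mathcal X$, so the resulting gradient bound, of order $1/t$, diverges at the boundary. Correcting the decomposition one dyadic scale at a time has a bounded cost per scale, but the number of scales still diverges. Our construction uses the fact that near any point, at all but $O(n\log(2D/\delta))$ scales, the polytope looks like the tangent cone of a single face. At those scales the correction can be omitted without creating bias.

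## 2 Related Work

### 2.1 Gradient estimators

The score-function estimator (Williams, 1992) needs one query, but presupposes a choice of distributions. Perturbation methods for structured sets (Berthet et al., 2020; Paulus et al., 2020) parametrize the distribution by scores rather than by its mean. The one-point estimator of Flaxman et al. (2005) is unbiased for a smoothed objective. Zhang et al. (2019) observe that, under a matroid constraint, feasible rounding cannot in general reproduce the multilinear extension. This is why we let the relaxation vary.

### 2.2 Barycentric coordinates and stable rounding

In geometry, $x\mapsto P_x$ is a system of generalized barycentric coordinates. Continuous systems always exist (Kalman, 1961), and Difonzo (2023) studies the sensitivity of the set of all decompositions.

The closest result we know is that of Floater, Gillette and Sukumar (2014). For Wachspress coordinates on a *simple* polytope, they place $\sup_x\sum_y\|\nabla P_x(y)\|$ between $1/h$ and $2n/h$. Here $h$ is the least distance from a vertex to the hyperplane of a facet that misses it. Simple 0/1 polytopes are products of simplices (Kaibel and Wolff, 2000), so that theorem does not reach beyond product constraints. Ours applies to every polytope and bounds the optimum over all coordinate systems.

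Nerem et al. (2024) give a Lipschitz decomposition for permutations, with an unquantified constant. For polytopes with polynomially bounded integer facet coefficients, Straszak and Vishnoi (2019) show that moving the mean by $\varepsilon$ moves the maximum-entropy distribution by at most $\operatorname{poly}(d,\log\frac1\varepsilon)\sqrt\varepsilon$. Under the same hypothesis we obtain $\operatorname{poly}(d)\,\varepsilon$, with a different rounding.

### 2.3 Techniques

We use greedy peeling of vertices, as in Birkhoff's algorithm, and randomized telescoping (Rhee and Glynn, 2015). We also use the Poisson race (Maddison et al., 2014; Li and El Gamal, 2018). Making the weight vanish wherever the key changes is the device of Sornwanee (2026). The pinch radius is a relative of the facial distance of Peña and Rodríguez (2019).

## 3 Stochastic Gradient over a Feasible Set

Let $\mathcal Y$ be the vertex set of any polytope $\mathcal X$ of dimension $n\ge1$ and diameter $D$. We identify its affine hull isometrically with $\mathbb R^n$ and take interiors and gradients there. Unmarked norms are Euclidean, and $B(z,r)$ is a closed ball.

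**Definition 3.1.** A *relaxation* is a continuous map $x\mapsto P_x$ from $\mathcal X$ to the probability vectors on $\mathcal Y$ that is locally Lipschitz in the interior and satisfies $\sum_yP_x(y)\,y=x$.

The next two definitions adapt those of Sornwanee (2026).

**Definition 3.2.** A *single-queried stochastic gradient* has the form

$$G(x;\omega,Q)=f\big(x,\omega,Q(K(x;\omega))\big),\qquad K(x;\omega)\in\mathcal Y.$$

It must satisfy $\mathbb E[G]=g(x)$ for every $Q$, at every interior $x$ where $P_x$ is differentiable. Its *worst-case variance* is the supremum of $\mathbb E\|G-g\|^2$ over these $x$ and over $|Q|\le1$. The infimum of this quantity over all relaxations and all $G$ is $\operatorname{Var}^*(\mathcal Y)$.

**Definition 3.3.** A real-valued $V$ of the same form is a *gradientable evaluation* if, for every $Q$ and every interior $x$, the gradient $\nabla_xV$ exists almost surely, $\mathbb E[V]=v(x)$, and $\mathbb E[\nabla_xV]=g(x)$.

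**Definition 3.4.** Let $F(z,r)$ be the intersection of all facets that meet $B(z,r)$, or $\mathcal X$ if there are none. The *pinch radius* is

$$\delta=\min\{r:\ F(z,r)=\emptyset\text{ for some }z\in\mathbb R^n\}.$$

Projecting $z$ onto $\mathcal X$ shows that we may take $z\in\mathcal X$. By compactness the minimum is attained, and $0<\delta\le D$. Every proper face is the intersection of the facets containing it, so $\delta$ is at most the distance between any two disjoint nonempty faces.

**Theorem 3.5.** *Let $M=1+(n+1)\log_2(24D/\delta)$.*

*(a) For every relaxation, every single-queried stochastic gradient has worst-case variance at least $2/((n+1)\delta)^2$.*

*(b) There is a relaxation, continuously differentiable in the interior, with*

$$\|P_x-P_{x'}\|_1\le\frac{173\,nM}{\delta}\,\|x-x'\|.$$

*It has a gradientable evaluation $V$ with locally Lipschitz sample paths, and $\nabla_xV$ is a single-queried stochastic gradient. For all interior $x$ and all $|Q|\le1$,*

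$$\mathbb E[V^2]\le72M^2,\qquad \mathbb E\|\nabla_xV\|^2\le2\cdot10^6\,\frac{n^2M^2}{\delta^2}.$$

### 3.1 The Lower Bound

Write $\Lambda(x)=\sum_y\|\nabla_xP_x(y)\|$.

**Lemma 3.6.** *At every interior point of differentiability, every single-queried stochastic gradient satisfies $\sup_{|Q|\le1}\mathbb E\|G-g\|^2\ge\Lambda(x)^2/2$.*

*Proof.* We may assume that the supremum is finite. Let the values of $Q$ be independent uniform signs, independent of $\omega$. Then $G=h_0(\omega)+h(\omega)Q(K)$ for some $h_0$ and $h$. Unbiasedness gives

$$\nabla P_x(y)=\mathbb E_Q[Q(y)g]=\mathbb E[h\mathbf 1_{K=y}].$$

Hence $\Lambda\le\mathbb E\|h\|$, and $\mathbb E_Q\mathbb E\|G\|^2\ge\mathbb E\|h\|^2\ge\Lambda^2$.

The vectors $\nabla P_x(y)$ sum to zero, so each has norm at most $\Lambda/2$. Therefore $\mathbb E_Q\|g\|^2=\sum_y\|\nabla P_x(y)\|^2\le\Lambda^2/2$. Subtracting proves the claim. ∎

*Proof of Theorem 3.5(a).* Let $L=\sup_x\Lambda(x)$. For $|Q|\le1$ we have $\|g\|\le L$ almost everywhere, so $v$ is $L$-Lipschitz on $\mathcal X$.

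Choose $z\in\mathcal X$ with $F(z,\delta)=\emptyset$. At most $n+1$ of the facets meeting $B(z,\delta)$ suffice to give an empty intersection, because a facet that changes the intersection lowers its dimension. Every vertex misses one of these facets. So one of them, $H$, has $P_z(\mathcal Y\setminus H)\ge1/(n+1)$.

Take $x'\in H\cap B(z,\delta)$. Since $P_{x'}$ has mean $x'$, it is supported on $H$. Let $Q=-1$ on $H$ and $Q=1$ elsewhere. Then $L\delta\ge v(z)-v(x')\ge2/(n+1)$, and Lemma 3.6 finishes the proof. ∎

### 3.2 Peeling Stochastic Gradient

We write $P_x$ as a sum of corrections, one for each scale, of which at most $M$ are nonzero. Proofs are in Appendix A.

**Peeling.** For each facet $H$, let $s_H$ be an affine function that vanishes on $H$ and is positive in the interior. A nonnegative vector $\mu$ on $\mathcal Y$ *fits under* a nonempty compact set $U\subseteq\mathcal X$ if

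$$\sum_y\mu(y)s_H(y)\le\min_{u\in U}s_H(u)\qquad\text{for every facet }H.\tag{1}$$

Such a $\mu$ is mass that can be assigned when we know only that the target point lies in $U$. To obtain $\operatorname{Peel}(\mu,U)$, visit the vertices in a fixed order and raise each $\mu(y)$ as far as (1) allows.

**Lemma 3.7.** *Let $\mu$ fit under $U$.*

1. *We have $\|\mu\|_1\le1$. If equality holds, then $U$ consists of the mean of $\mu$ alone.*
2. *If $U$ lies in a ball of radius $r$, then $\|\operatorname{Peel}(\mu,U)\|_1\ge1-r/\delta$.*
3. *For $x\in\mathcal X$ and $r<\delta$, the face $F(x,r)$ meets $B(x,rD/\delta)$.*

**Active scales.** Put $t_k=2^{-k}D$. Let $N_0=\mathbb R^n$ and, for $k\ge1$, let

$$N_k=\{z:\ F(z,9t_k)\cap B(z,4t_k)=\emptyset\}.$$

Thus $z\notin N_k$ means that all facets near $z$ share a face that is itself near $z$. Call scale $k$ *active at $x$* if $\operatorname{dist}(x,N_k)\le2t_k$.

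**Lemma 3.8.** *At most $M$ scales are active at any $x\in\mathcal X$. No scale with $12t_k<\operatorname{dist}(x,\partial\mathcal X)$ is active.*

**A sparse unbiased expansion.** For $k\ge1$, let $\xi_k$ be $t_k/(3\sqrt n)$ times the sum of three uniform vectors in $\{-1,1\}^n$, with all these vectors independent. For $k\ge0$, set

$$z_k=x+\sum_{j>k}\xi_j.\tag{2}$$

Then $\|\xi_k\|\le t_k$, $\|z_k-x\|\le t_k$ and $z_{k-1}=z_k+\xi_k$. Moreover, $z_k$ is independent of $\xi_1,\dots,\xi_k$. By Lemma B.1, $z_k-x$ has a $C^1$ density $\varphi_k$ with Fisher information at most $11n^2/t_k^2$.

**Lemma 3.9.** *There are Borel rules, not depending on $x$, that turn any $z_0,\dots,z_k$ with $\|z_{j-1}-z_j\|\le t_j$ into a point $u_k\in\mathcal X$, with the following properties.*

1. *We have $\|u_k-u_{k-1}\|\le13t_k$, and $u_k=u_{k-1}$ whenever $z_k\notin N_k$.*
2. *For the random sequence (2), $\mathbb E[\lim_ku_k]=x$.*

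Peeling under shrinking balls around the $u_k$ gives the relaxation.

**Proposition 3.10.** *There are signed vectors $\rho_k(z)\in\mathbb R^{\mathcal Y}$, Borel functions of $z\in\mathbb R^n$ and $\xi_1,\dots,\xi_k$, such that*

$$\|\rho_k(z)\|_1\le R_k:=\min\{2,\ 52t_k/\delta\},\qquad \rho_k(z)=0\ \text{ for }z\notin N_k.$$

*The map $P_x=\sum_k\mathbb E[\rho_k(z_k)]$ is $C^1$ in the interior, satisfies $\Lambda\le173nM/\delta$, and extends to a relaxation.*

**One continuous query.** We must now sample one scale and one noisy point without making the sample paths discontinuous. For the point, Lemma B.2 supplies $Z_k(x)$ with density $\varphi_k(\cdot-x)$ and a mean-one weight $w_k(x)$ that vanishes where $Z_k$ changes.

For the scale, take independent marks $\beta_k\sim\operatorname{Bernoulli}(1/M)$. Mollifying a ramp in $\operatorname{dist}(\cdot,N_k)$ gives a smooth $\chi_k:\mathbb R^n\to[0,1]$ with $\|\nabla\chi_k\|\le2/t_k$. It equals $1$ within distance $t_k$ of $N_k$, and $0$ at distance at least $2t_k$. Set

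$$\gamma_k(x)=M\beta_k\prod_{j<k}\frac{1-\beta_j\chi_j(x)}{1-\chi_j(x)/M}.\tag{3}$$

This weight has mean one, and a marked scale that contributes switches off all finer scales. Giving priority to coarse scales ensures that a derivative of order $1/t_j$ multiplies only corrections of order at most $t_j/\delta$. This completes the definition of Algorithm 1, which proves Theorem 3.5(b) in Appendix A.2.

### 3.3 Examples

**Corollary 3.11.** *Let $\mathcal Y\subseteq\{0,1\}^d$. Suppose that $\mathcal X$ is cut out of its affine hull by inequalities whose coefficient vectors are integral with norm at most $\alpha$. Then*

$$\delta\ge\frac1{(n+1)\alpha},\qquad \operatorname{Var}^*(\mathcal Y)=O\big(d^6\alpha^2\log^2(2d\alpha)\big).$$

*One can always take $\alpha\le n^{n/2}$. In particular, $\log(2D/\delta)=O(d\log 2d)$.*

*Proof.* Take $z\in\mathcal X$ and at most $n+1$ facets as in the proof of Theorem 3.5(a). The slacks of their inequalities are nonnegative integers at every vertex, and are never all zero. Their sum is therefore at least $1$ on $\mathcal X$. At $z$ each slack is at most $\alpha\delta$. This bounds $\delta$, and Theorem 3.5(b) applies with $D\le\sqrt d$.

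For the last claim, project onto $n$ coordinates that determine the points of the affine hull. Each facet then has as a normal the cofactor vector of an $(n-1)\times n$ matrix with entries in $\{0,\pm1\}$. Hadamard's inequality bounds its norm by $n^{n/2}$. ∎

**Example 3.12 (Small coefficients).** Descriptions with coefficients in $\{0,\pm1\}$ exist for matchings and perfect matchings in any graph, common independent sets of two matroids, and independent sets of perfect graphs (see Schrijver, 2003). All of these have $\operatorname{Var}^*=O(d^7\log^2d)$.

**Example 3.13 (Hypercube).** Here $\delta=1/2$ and $d^2/2\le\operatorname{Var}^*\le4d^2$. So the factor $n^4$ in our upper bound cannot be reduced below $n^2$.

For the upper estimate, draw $Y$ from the product relaxation and replace a uniformly chosen coordinate $Y_i$ by a fair bit. Then $2d(2Y_i-1)Q(Y)e_i$ is unbiased for $g$.

For the lower estimate, take any relaxation, and let $E_i$ be the set of vertices whose last nonzero coordinate is $i$. Then $x_i-\sum_{j>i}x_j\le P_x(E_i)\le x_i$. The average of $\partial_iP_x(E_i)$ over the box $\prod_j(0,\varepsilon^j)$ is thus at least $1-d\varepsilon$, provided $\Lambda$ is bounded. The $E_i$ are disjoint, so letting $\varepsilon\to0$ gives $\sup\Lambda\ge d$. Now apply Lemma 3.6.

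## 4 Hard Feasible Sets

### 4.1 Independent Sets and Knapsacks

**Theorem 4.1.** *For every $m\ge1$ there are*

- *a graph on $d=10m+1$ vertices with independence number $3$, and*
- *a knapsack constraint $\langle w,y\rangle\le W$ on $d=18m+2$ items, with $0\le w_i\le W$,*

*whose independent sets and feasible packings, respectively, have $\delta\le2^{-m}$. In both cases $\operatorname{Var}^*\ge2\cdot4^m/(d+1)^2$.*

The proof, in Appendix A.3, finds an exponentially thin simplex among the faces. The first example has only $O(d)$ feasible points, so a small feasible set does not guarantee a small variance.

**Remark 4.2 (Preconditioning).** Both polytopes contain $0$ and the unit vectors, hence a ball of radius $1/(2d)$. After any invertible linear map $T$, the diameter is at least $\|T\|/d$ and the pinch radius is at most $\|T\|\delta$. The scale-free quantity $D^2\operatorname{Var}^*$ therefore remains exponential in every linear coordinate system.

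### 4.2 The Worst Case

**Proposition 4.3.** *The maximum of $\operatorname{Var}^*(\mathcal Y)$ over $\mathcal Y\subseteq\{0,1\}^d$ is $d^{(1+o(1))d}$. A single two-sided linear constraint attains this rate.*

*Proof.* Corollary 3.11 gives the upper bound. Alon and Vu (1997) show that there are invertible $d\times d$ matrices $A$ with entries in $\{0,1\}$ whose inverse has an entry of absolute value $d^{(1/2+o(1))d}$. Let $u$ be the column of $A^{-1}$ containing it, and let

$$\mathcal Y=\{y\in\{0,1\}^d:\ 0\le\langle u,y\rangle\le1\}.$$

This set contains $0$ and the rows of $A$, so it is full-dimensional. The oracle $Q(y)=2\langle u,y\rangle-1$ has $|Q|\le1$ and $g=2u$ under every relaxation. Thus $\Lambda\ge2\|u\|$, and Lemma 3.6 applies. ∎

## 5 Conclusion

Unbiased, single-queried, pathwise gradients with uniformly bounded variance exist for every combinatorial feasible set. Their variance can be made polynomial exactly when the **pinch radius** is at least inverse polynomial.

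Three questions remain open. First, our general bounds differ by a factor of order $n^6\log^2(2D/\delta)$, and the best powers of $n$ are unknown. Second, we count only oracle calls and make no claim about running time. An efficient version of PSG for polytopes with exponentially many facets would be useful. Third, our lower bounds concern relaxations that preserve marginals exactly, and we have not determined the tradeoff between variance and error in the marginals.

# Appendix

## A Deferred Proofs

### A.1 Deferred Proofs from Section 3

**Proof of Lemma 3.7.** Place the origin in the interior and normalize $s_H(x)=1-\langle a_H,x\rangle$. Put $\theta=1-\|\mu\|_1$ and $b=\sum_y\mu(y)y$. Condition (1) becomes

$$\langle a_H,u-b\rangle\le\theta\qquad\text{for all }H\text{ and all }u\in U.\tag{4}$$

*Part 1.* If $\theta\le0$, then (4) and the boundedness of $\mathcal X$ force $u=b$ for every $u\in U$. Then (4) gives $\theta=0$.

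*Part 2.* Replace $\mu$ by $\operatorname{Peel}(\mu,U)$. We may assume $\theta>0$. Call $H$ *saturated* if equality holds in (1). Each vertex misses some saturated facet, since otherwise its weight could be raised. So the saturated facets have empty intersection.

By (4), the set $(U-b)/\theta$ lies in $\mathcal X$ and meets every saturated facet. It also lies in a ball of radius $r/\theta$. Hence $r/\theta\ge\delta$.

*Part 3.* Take $\mu=\operatorname{Peel}(0,\mathcal X\cap B(x,r))$, so that $\theta\le r/\delta<1$. For each facet meeting the ball, the right side of (1) is zero. Thus $\mu$ is supported on $F(x,r)$, and $b'=b/(1-\theta)$ lies in $F(x,r)$. By (4), or by Part 1 when $\theta=0$, we have $x=(1-\theta)b'+\theta x'$ for some $x'\in\mathcal X$. Therefore $\|x-b'\|\le\theta D$. ∎

**Proof of Lemma 3.8.** Let $k\ge1$, and suppose that

$$F(x,12t_k)\text{ meets }B(x,t_k).\tag{5}$$

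For $z\in B(x,3t_k)$, the face $F(z,9t_k)$ contains $F(x,12t_k)$, and so meets $B(z,4t_k)$. Hence $z\notin N_k$, and scale $k$ is not active. This proves the second claim, since $F(x,12t_k)=\mathcal X$ in that case.

Put $\kappa=D/\delta$, so that $t_k/\kappa<\delta$. By Lemma 3.7(3), condition (5) holds whenever $F(x,t_k/\kappa)=F(x,12t_k)$. The faces $F(x,r)$ decrease with $r$, so they change at no more than $n+1$ radii. Each such radius lies in $[t_k/\kappa,12t_k]$ for at most $\log_2(24\kappa)$ values of $k$. Counting $k=0$ as well gives at most $M$ active scales. ∎

**Proof of Lemma 3.9.** If $F(z,4t_k)$ meets $B(z,4t_k)$, let $S_k(z)$ be the orthogonal projection of $z$ onto the affine hull of that face. Otherwise let $S_k(z)=z$. In both cases $\|S_k(z)-z\|\le4t_k$. Put

$$\eta_k=S_{k-1}(z_{k-1})-S_k(z_k),\qquad c_k=S_0(z_0)-\sum_{j=1}^k\eta_j\mathbf 1_{z_j\in N_j}.$$

Let $u_k$ be the point of $\mathcal X$ nearest to $c_k$. We have $\|\eta_k\|\le8t_k+t_k+4t_k$, and projection onto $\mathcal X$ is nonexpansive. This proves Part 1.

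For Part 2, note that $S_k(z_k)\to x$. Telescoping gives

$$c_k\to\hat x:=x+\sum_{j\ge1}\eta_j\mathbf 1_{z_j\notin N_j}.\tag{6}$$

It suffices to show that $\mathbb E[\hat x]=x$ and $\hat x\in\mathcal X$.

Suppose $z_j\notin N_j$, and let $F=F(z_j,9t_j)$. Every facet meeting $B(z_j,9t_j)$ contains $F$, and so meets $B(z_j,4t_j)$. The three nested balls

$$B(z_j,4t_j)\subseteq B(z_{j-1},4t_{j-1})\subseteq B(z_j,9t_j)$$

therefore meet the same facets, and all meet $F$. So $S_j(z_j)$ and $S_{j-1}(z_{j-1})$ are both projections onto the affine hull of $F$. It follows that $\eta_j$ is the orthogonal projection of $\xi_j$ onto the directions of $F$. In particular $\|\eta_j\|\le t_j$.

The face $F$ is determined by $z_j$, while $\xi_j$ is centered and independent of $z_j$. Every term of the uniformly convergent series (6) thus has mean zero, and $\mathbb E[\hat x]=x$.

To see that $\hat x\in\mathcal X$, fix $l$. Start at $x$ and add the terms of (6) in the order $j=l,l-1,\dots,1$. Before step $j$ the point is within $t_j$ of $x$, so this step stays inside $B(z_j,3t_j)$. A nonzero step is parallel to $F$, hence to every facet meeting that ball, and so it cannot leave $\mathcal X$. Let $l\to\infty$. ∎

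**Proof of Proposition 3.10.** Take any sequence $u_0,u_1,\dots$ in $\mathcal X$ with $\|u_j-u_{j-1}\|\le13t_j$. The sets $U_j=\mathcal X\cap B(u_j,13t_j)$ decrease to the point $\lim_ju_j$. We can therefore define

$$\mu_{-1}=0,\qquad\mu_j=\operatorname{Peel}(\mu_{j-1},U_j).$$

By Lemma 3.7(2), the $\mu_j$ increase to a probability vector $\nu(u_0,u_1,\dots)$. This vector fits under $\{\lim_ju_j\}$, so its mean is $\lim_ju_j$ by Lemma 3.7(1). It is a Borel function of the sequence, since each peeling step is continuous in $\mu$ and in the right sides of (1).

Now take the $u_j$ from Lemma 3.9, and set

$$\nu_k=\nu(u_0,\dots,u_k,u_k,u_k,\dots),\qquad\rho_0=\nu_0,\qquad\rho_k=\nu_k-\nu_{k-1}.$$

Each $\rho_k$ is a function of $z_0,\dots,z_k$, or equivalently of $z_k$ and $\xi_1,\dots,\xi_k$. It vanishes when $z_k\notin N_k$. For $k\ge1$, both $\nu_k$ and $\nu_{k-1}$ dominate $\mu_{k-1}$, whose mass is at least $1-26t_k/\delta$. Hence $\|\rho_k\|_1\le R_k$. This also holds for $k=0$.

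Let $x$ be interior, and let $l$ be its last active scale. For $k>l$ we always have $z_k\notin N_k$. So $P_x=\mathbb E[\nu_l]$ is a probability vector, and its mean is $\mathbb E[u_l]=\mathbb E[\lim_ku_k]=x$.

Since $z_k$ is independent of $\xi_1,\dots,\xi_k$,

$$\mathbb E[\rho_k(z_k)]=\int\mathbb E[\rho_k(z)]\,\varphi_k(z-x)\,dz.\tag{7}$$

This function is $C^1$, and it vanishes near $x$ unless $k$ is active at $x$. By Lemma 3.8, the sum over $k$ is locally finite in the interior. Cauchy–Schwarz and Lemma B.1 give $\int\|\nabla\varphi_k\|\le\sqrt{11}\,n/t_k$, so

$$\Lambda(x)\le\sum_{k\text{ active}}R_k\frac{\sqrt{11}\,n}{t_k}\le\frac{173\,nM}{\delta}.$$

Thus $P_x$ is Lipschitz in $\ell_1$ with this constant, and it extends continuously to $\mathcal X$. ∎

### A.2 Proof of Theorem 3.5(b)

Use the relaxation of Proposition 3.10. The randomness consists of the $\xi_k$, the marks $\beta_k$, a uniform variable $\zeta\in(0,1)$, and one Poisson process for each scale. These are independent, and none depends on $x$. Let $Z_k(x)$ and $w_k(x)$ come from Lemma B.2 with density $\varphi_k$.

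*One scale.* Use $\zeta$ to choose $K_k(z)\in\mathcal Y$ with probabilities proportional to the absolute values of the entries of $\rho_k(z)$. Let $A_k(z)$ be $\|\rho_k(z)\|_1$ times the sign of the chosen entry. If $\rho_k(z)=0$, take any fixed key and $A_k(z)=0$. Then $\mathbb E_\zeta[A_k(z)Q(K_k(z))]=\langle\rho_k(z),Q\rangle$. Put

$$T_k(x)=w_k(x)\,A_k(Z_k(x))\,Q\big(K_k(Z_k(x))\big).$$

Apply Lemma B.2 conditionally on $\zeta$ and the $\xi_j$, and use (7). We find that $T_k$ is locally Lipschitz, that $\mathbb E[T_k]=\langle\mathbb E[\rho_k(z_k)],Q\rangle$, and that $\mathbb E[\nabla T_k]=\nabla\mathbb E[T_k]$. For $|Q|\le1$ we also get

$$\mathbb E[T_k^2]\le2R_k^2,\qquad\mathbb E\|\nabla T_k\|^2\le22n^2R_k^2/t_k^2.\tag{8}$$

If $A_k(Z_k(x))\ne0$, then $Z_k(x)\in N_k\cap B(x,t_k)$, and so $\chi_k(x)=1$. In particular, $T_k$ vanishes near $x$ unless $k$ is active at $x$.

*Unbiasedness.* Define $V=\sum_k\gamma_kT_k$. The sum is locally finite, so $V$ is locally Lipschitz. The factors in (3) are independent with mean one for every $x$. Hence $\mathbb E[\gamma_k]=1$ and $\mathbb E[\nabla\gamma_k]=0$. Since $\gamma_k$ is independent of $T_k$, we obtain $\mathbb E[V]=v$ and $\mathbb E[\nabla V]=g$.

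*One query.* Let $k^*$ be the least $k$ with $\beta_k=1$ and $A_k(Z_k(x))\ne0$. This index does not depend on $Q$. If there is no such index, then $V=0$. Otherwise the terms before $k^*$ vanish by definition, and the terms after it vanish because $\beta_{k^*}\chi_{k^*}(x)=1$. So $V=\gamma_{k^*}T_{k^*}$, which is the output of Algorithm 1.

For fixed $x$, the finitely many relevant $Z_k$ are almost surely constant near $x$. So are $k^*$ and the key, and all other terms vanish identically near $x$. Thus $\nabla V$ exists and uses the same single query.

*Second moments.* We have $M\ge10$. At most $M$ of the fractions in (3) differ from $1$, and each lies in $[0,(1-1/M)^{-1}]$. Any product of them is therefore at most $(1-1/M)^{-M}\le3$. The gradient of the $j$-th fraction is

$$\frac{1/M-\beta_j}{(1-\chi_j/M)^2}\,\nabla\chi_j,$$

which has norm at most $3/t_j$. Since $\sum_{j<k}1/t_j\le1/t_k$, we have $0\le\gamma_k\le3M\beta_k$ and $\|\nabla\gamma_k\|\le9M\beta_k/t_k$. Consequently

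$$\mathbb E[\gamma_k^2]\le9M,\qquad\mathbb E\|\nabla\gamma_k\|^2\le81M/t_k^2.$$

Only one term contributes at a time, so there are no cross terms. By (8) and Lemma 3.8, $\mathbb E[V^2]\le M\cdot9M\cdot8=72M^2$, and

$$\mathbb E\|\nabla V\|^2\le\sum_{k\text{ active}}2\big(9M\cdot22n^2+81M\cdot2\big)\frac{R_k^2}{t_k^2}\le720\cdot52^2\,\frac{n^2M^2}{\delta^2}.$$

The last constant is less than $2\cdot10^6$. ∎

### A.3 Proof of Theorem 4.1

*Independent sets.* Take a vertex $c_0$ and, for $i=1,\dots,m$, vertices $a_i,a_i',b_i,b_i',c_i$. For each $i$, add the edges of the five cliques

$$\{c_{i-1},a_i,a_i'\},\quad\{a_i,b_i\},\quad\{a_i',b_i'\},\quad\{b_i,c_i\},\quad\{b_i',c_i\}.\tag{9}$$

Glue two copies of this graph at $c_m$, and write $\tilde c_0$ for the second copy of $c_0$. The result has $10m+1$ vertices. Let $\mathcal Y$ consist of the indicators of its cliques. These are the independent sets of the complementary graph.

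Give each $b_i$ and $b_i'$ weight $2$, and every other vertex weight $1$. Every clique weighs at most $3$, with equality exactly for the $10m$ cliques (9). So these are the vertices of a face.

Their indicators are linearly independent. Indeed, in a vanishing combination, the coordinate $c_0$ forces the first triangle to have coefficient zero. The coordinates $a_1,a_1',b_1,b_1',c_1,a_2,\dots$ then eliminate the remaining coefficients one at a time, in each copy. The face is therefore a simplex.

Add the five indicators in (9) with signs $+,-,-,+,+$. The result is $e_{c_{i-1}}+2e_{c_i}$. Multiplying by $(-2)^{i-1}$ and summing over $i$ gives $e_{c_0}-(-2)^me_{c_m}$. Subtracting the same combination in the second copy leaves $e_{c_0}-e_{\tilde c_0}$.

The coefficients of this final combination sum to zero, and the positive ones sum to $5(2^m-1)$. Dividing by that number, we see that the positive and negative parts are points of two disjoint faces of the simplex. Hence

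$$\delta\le\frac{\sqrt2}{5(2^m-1)}\le2^{-m}.$$

*Knapsack.* On the same variables, require total weight $3$. In both copies, impose

$$y_{b_i}\le y_{a_i}+y_{c_i},\qquad y_{a_i}\le y_{b_i}+y_{c_{i-1}},$$

and the same inequalities with $a_i',b_i'$ in place of $a_i,b_i$. Finally, require that at most one $c$-vertex be chosen in total.

The cliques (9) satisfy these $8m+1$ inequalities with slacks in $\{0,1\}$. They are also the only binary solutions. A chosen $b$-vertex forces one of its neighbors, and this exhausts the weight. If no $b$-vertex is chosen, then at least two $a$-vertices are. Each forces its own $c$-vertex, so the solution is a triangle.

Add one binary slack variable for each inequality. We obtain integer affine equations $\ell_j(y)=0$ in $d=18m+2$ variables. Their binary solutions are the vertices of an affine copy of the simplex above. In that copy, $e_{c_0}-e_{\tilde c_0}$ acquires four more entries $\pm1$. So two disjoint faces are within distance $\sqrt6/(5(2^m-1))\le2^{-m}$.

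Choose an integer $N$ exceeding every $|\ell_j|$ on the cube. On binary points the system is equivalent to the single equation $\sum_jN^j\ell_j(y)=0$, because the first nonzero $\ell_j(y)$ would have to be divisible by $N$. Complement the variables that have negative coefficients, which is an isometry. The equation becomes $\langle w,y\rangle=W$ with $w\ge0$.

The simplex is now a face of the polytope of the knapsack $\langle w,y\rangle\le W$, so $\delta\le2^{-m}$. Every variable takes both values on the vertices of the simplex, which gives $w_i\le W$. Theorem 3.5(a) yields both variance bounds. ∎

## B Technical Lemmas

The Fisher information of a density is $I(\varphi)=\int_{\varphi>0}\|\nabla\varphi\|^2/\varphi$.

**Lemma B.1.** *The vector $z_k-x$ has a $C^1$ density $\varphi_k$, supported in $B(0,t_k)$, with $I(\varphi_k)\le11n^2/t_k^2$.*

*Proof.* The random series $\sum_{j\ge1}\pm2^{-j}$ is uniform on $[-1,1]$. So the coordinates of $3\sqrt n\,(z_k-x)/t_k$ are independent sums of three such uniforms. Their density is the $C^1$ function

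$$\psi(u)=\begin{cases}(3-u^2)/8,&|u|\le1,\\ (3-|u|)^2/16,&1\le|u|\le3,\\ 0,&|u|\ge3.\end{cases}$$

The ratio $\psi'^2/\psi$ is at most $u^2/4$ for $|u|\le1$, and equals $1/4$ for $1<|u|<3$. Hence $I(\psi)\le7/6$, and $I(\varphi_k)\le n\cdot\frac76\cdot9n/t_k^2$. ∎

**Lemma B.2.** *Let $\varphi$ be a compactly supported $C^1$ density with $I(\varphi)<\infty$. There are random functions $Z(x)$ and $w(x)$, with $\varphi(Z(x)-x)>0$, such that the following hold for every bounded Borel $f$ and $T=w\cdot f(Z)$.*

1. *Almost surely, $T$ is locally Lipschitz.*
2. *For each $x$, almost surely $Z$ is constant and $w$ is differentiable near $x$. Also $\mathbb E[w^2]=2$ and $\mathbb E\|\nabla w\|^2=2I(\varphi)$.*
3. *We have $\mathbb E[T(x)]=\int f(z)\varphi(z-x)\,dz$ and $\mathbb E[\nabla T(x)]=\nabla\mathbb E[T(x)]$.*

*Proof.* Take a unit-rate Poisson process on $\mathbb R^n\times(0,\infty)$. Give its point $(z,h)$ the value $q_{z,h}(x)=\varphi(z-x)/h$. Let $q_1(x)\ge q_2(x)$ be the two largest values. Let $Z(x)$ be the location of the largest, breaking ties by least $h$, and set $w=\log(q_1/q_2)$.

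Almost surely $q_2(x)>0$ for every $x$, since infinitely many points lie above every open ball. On a compact set of $x$, only finitely many of the $q_{z,h}$ exceed a given positive level. So, locally,

$$T(x)=\sum_{(z,h)}f(z)\log\max\{1,\ q_{z,h}(x)/q_2(x)\}$$

is a finite sum of Lipschitz functions. This proves Part 1.

Fix $x$. Restrict to the points with $\varphi(z-x)>0$ and put $\tau=h/\varphi(z-x)$. The pairs $(z,\tau)$ form a Poisson process with intensity $\varphi(z-x)\,dz\,d\tau$. The two leading locations $Z,Z'$ are therefore independent with density $\varphi(\cdot-x)$, and independent of the first two arrival times $\tau_1<\tau_2$. Since $\tau_1/\tau_2$ is uniform on $(0,1)$, the weight $w$ is a standard exponential variable. This gives $\mathbb E[T]$ and $\mathbb E[w^2]$.

Almost surely there are no ties at $x$, so both leaders are constant nearby. With $\sigma(z)=\nabla_x\log\varphi(z-x)$, we then have $\nabla w=\sigma(Z)-\sigma(Z')$. The gradient of $\varphi$ vanishes wherever $\varphi$ does, so $\mathbb E[\sigma(Z')]=0$. It follows that $\mathbb E\|\nabla w\|^2=2I(\varphi)$ and

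$$\mathbb E[\nabla T]=\mathbb E[f(Z)\sigma(Z)]=\int f(z)\,\nabla_x\varphi(z-x)\,dz=\nabla\mathbb E[T].\qquad∎$$
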